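# Tight Bounds for Online Basestation Allocation with Limited Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online allocation of $n$ users to $m$ time-sharing basestations is studied when $r\ge1$ earlier users may be reassigned at each arrival, $n$ is known, and only the final sum-rate counts. Let $k=n/m$, and let $\Phi$ be the positive root of $\Phi^2+(r-k)\Phi=k$. The best deterministic competitive ratio is shown to be $(1+o(1))(1+\Phi)$ as $k$ and $m/(1+\Phi)$ grow. In this regime there is a threshold at $r=k$, where the ratio is asymptotically $\sqrt{n/m}$. For $r\le n/2100$, the best randomized ratio is $1+\Theta(1/m+1/r)$ under worst case arrivals and $1+\Theta(1/(m+r)+m/(rn))$ under uniformly random arrivals.

## I. Introduction

A basestation that shares its time equally among its users delivers the average of their rates. Thangaraj and Vaze [1] asked how well the sum of these averages can be maximized when users must be allocated as they arrive. For irrevocable decisions, they showed that the best deterministic competitive ratio is $n$. They then allowed one earlier user to be reassigned per arrival. For this model they gave a worst case lower bound of about $n/2$, using two basestations, and a ratio of $2m/(m-1)$ for random arrival order. We determine how far these reassignment results can be improved, and how the answer changes with the reassignment budget $r$.

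A later paper [2] studies basestation allocation with the waterfilling utility. That utility is submodular, whereas time-sharing is not. Reassignments have received more attention in online matching:

- (a) Grove et al. [3] and Bernstein et al. [4] bound the amortized number of changes needed to keep a maximum matching.
- (b) Shin et al. [5] impose a hard budget $\kappa$ per arrival. They obtain the optimal deterministic guarantees $1-2/(\kappa+2)$ for unweighted graphs and $1/2$ for weighted graphs with $\kappa=4$.
- (c) The papers [6], [7] reduce the number of changes made by dynamic approximate matching algorithms.

Those guarantees hold at all times, and ours hold at the end. On the other hand, an unmatched user costs nothing in a matching problem. Under time-sharing it dilutes some basestation, and moving such users out of the way consumes the budget. We know of no bounds for time-sharing with reassignments beyond those in [1].

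With $k$ and $\Phi$ as in the abstract, we prove the following.

- **Deterministic algorithms (Theorem 8).** If $k\to\infty$ and $m/(1+\Phi)\to\infty$, the optimal ratio is $(1+o(1))(1+\Phi)$. This is about $k-r$ well below $r=k$, about $\sqrt k$ at $r=k$, and about $r/(r-k)$ well above it. For all $k\ge4$ and $r\le n/8$, the ratio is $1+\Theta((k-r)^++\min\{m,\Phi\})$.
- **Randomized algorithms (Theorem 11).** For $r\le n/2100$, the optimal ratio against an oblivious adversary is $1+\Theta(1/m+1/r)$.
- **Random arrival order (Theorem 12).** For $r\le n/2100$, the optimal randomized ratio is $1+\Theta(1/(m+r)+m/(rn))$. Thus, for large known $n$, the ratio $2m/(m-1)$ of [1] can be lowered to $1+\Theta(1/m+m/n)$ and no further.

## II. Allocation with Reassignments: Model and Preliminaries

### A. Utility and competitive ratios

Let $2\le m<n$ and $k=n/m$. User $i$ has weight $w_{ij}\ge0$ to basestation $j$. If $M_j$ is the set of users at $j$, the utility is
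$$TS=\sum_{j:\,M_j\ne\emptyset}\frac1{|M_j|}\sum_{i\in M_j}w_{ij}.$$
Its offline maximum is denoted $TS^*$.

In step $t$, an online algorithm sees the weights of user $t$, allocates that user, and moves at most $r\ge1$ earlier users. It knows $n$, $m$ and $r$, and its utility is measured after step $n$. Running time is not restricted.

The competitive ratio is the supremum of $TS^*/E[TS]$ over nonzero weight matrices. Its best possible value is denoted

- $\eta_{\rm det}$ for deterministic algorithms and worst case order,
- $\eta_{\rm rand}$ for randomized algorithms and a worst case order fixed in advance,
- $\eta_{\rm avg}$ for randomized algorithms and uniformly random order.

Clearly $1\le\eta_{\rm avg}\le\eta_{\rm rand}\le\eta_{\rm det}$. All implied constants in our theorems are absolute, and $x^+=\max\{x,0\}$.

Let $\mu$ be the maximum weight of a matching between users and basestations. Write $\mu(S)$ when only the users in $S$ may be used, and $\mu_h$ when at most $h$ edges may be used. Then $\mu_h\ge(h/m)\mu$ for $h\le m$. An average is at most a maximum, so $TS^*\le\mu$, as observed in [1].

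### B. The threshold function

The positive root $\Phi$ of $\Phi^2+(r-k)\Phi=k$ satisfies
$$k+\frac k\Phi=r+\Phi. \tag{1}$$
If $r\le k$, then $\max\{k-r,\sqrt k\}\le\Phi\le k-r+\sqrt k$. If $r>k$, then $\Phi\le\sqrt k$ and $\Phi=k/(\Phi+r-k)$. Hence, reading $k/0$ as $\infty$,
$$\Phi=\Theta\Big((k-r)^++\min\Big\{\sqrt k,\ \frac{k}{(r-k)^+}\Big\}\Big). \tag{2}$$

### C. Groups and served users

Several of our algorithms deal the users round-robin into $q$ *groups*, each of size at most $D=\lceil n/q\rceil$. Each group has its own *home* basestation, and changing a home costs at most $D$ moves. A user stays at its home unless the algorithm *serves* it at another basestation.

A list of planned moves may be carried out over several steps. Users arriving in the meantime go directly to their planned homes.

## III. Bounds on Worst Case Competitive Ratio

### A. Case I: Deterministic algorithms

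#### 1) Upper bounds on the competitive ratio

Different budgets call for different algorithms. The greedy steps below use the standard marginal-gain analysis for matching with free disposal (see [8]).

**Proposition 1.** For every $r\ge1$, $\eta_{\rm det}\le\lceil k\rceil+1$.

*Proof.* Call a basestation full if it has $K=\lceil k\rceil$ users. Its price $p_j$ is the least weight among its users if it is full, and $0$ otherwise. Allocate user $i$ to a basestation $j$ maximizing $w_{ij}-p_j$. Some basestation is not full, so this maximum is nonnegative. If $j$ was full, move its lightest user to a basestation that is not full.

Prices never decrease. The total weight $\Sigma$ of the users to their basestations grows in step $i$ by at least $\max_j(w_{ij}-p_j)$. Summing over a maximum weight matching, with the final prices, gives $\mu\le\Sigma+\sum_jp_j\le(1+1/K)\Sigma$. Therefore $TS\ge\Sigma/K\ge\mu/(K+1)$. ∎

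With a larger budget, it pays to give a few users a basestation to themselves.

**Lemma 2.** Let $h,q\ge1$ with $h+q\le m$. Put $D=\lceil n/q\rceil$ and $g=\lceil(D+1)/r\rceil$, and let $hg\le t\le n$. A deterministic algorithm can ensure that, after step $t$, at most $h$ users are served, each alone at a basestation that is not a home, and all others are at their homes. The total weight $V$ of the served users satisfies
$$\mu(\{1,\dots,t-g+1\})\le(m/h+g+2)V. \tag{3}$$

*Proof.* Divide the $hg$ steps ending at $t$ into $h$ rounds of $g$ steps. Let $v_j$ be the weight of the user served at $j$, or $0$ if there is none. In the first step of each round, the *candidates* are the users that have arrived and have never been chosen. Choose a candidate $i$ and a basestation $j$ maximizing the gain $w_{ij}-v_j$. This gain is nonnegative, since homes have $v_j=0$.

If $j$ is a home, move that home to a basestation that is neither a home nor serving. One exists because $h+q\le m$. If $j$ serves a user, send that user home. Then serve $i$ at $j$. This takes at most $D+1\le gr$ moves. The values $v_j$ never decrease, and $V$ is the sum of the gains.

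Consider an edge $(i,j)$ of a matching attaining the left side of (3). With the final $v_j$, the quantity $w_{ij}-v_j$ is at most the gain of every round in which $i$ was a candidate. We sum these quantities over three classes of users.

- Chosen users contribute at most $V$.
- Unchosen users that were candidates in the first round contribute at most $V/h$ each, and at most $mV/h$ in total.
- Every other user is charged to the first round in which it was a candidate. Each round is charged at most $g$ times, so these users contribute at most $gV$.

Adding $\sum_jv_j=V$ proves (3). ∎

The next two propositions deal with the last few users, which (3) leaves out.

**Proposition 3.** Let $k\ge8$ and $r\ge3k/4$. Put $\Psi=\max\{\Phi,4\}$ and $h=\lfloor m/(1+\Psi)\rfloor-1$.

(a) If $h\ge1$, then $\eta_{\rm det}\le m/h+7$.

(b) In all cases, $\eta_{\rm det}\le m+2(k-r)^++4$.

*Proof.* Let $(i^*,j^*)$ be a heaviest edge of the first $n-1$ users, with weight $w^*$. Let $w=w_{nj}$ be the largest weight of user $n$. Both algorithms use step $n$ to reach the largest utility available, which we denote by $A$.

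(a) Apply Lemma 2 with $q=m-h-1$ and $t=n-2$. Since $q\ge m\Psi/(1+\Psi)$, we have $D\le k+k/\Psi+1$. This gives $D+1\le5k/4+2\le2r$, so $g\le2$ and $hg\le t$. By (1), it also gives
$$D+1-r\le\Psi+2\le R,\qquad\text{where }R=m/h+4.$$

User $n-1$ goes to its home. If $j^*$ is a home, use step $n-1$ to move $r$ of its users (all of them, if there are fewer) to a basestation that is neither a home nor serving. Every basestation still has at most $D$ users, and $j^*$ has at most $\max\{1,D-r\}\le r-1$.

Step $n$ can therefore leave $i^*$ alone at $j^*$, so $A\ge w^*$. It can instead send user $n$ home, so $A\ge V$.

If $j$ is serving, user $n$ can replace its user, so $A\ge w$. Otherwise, we can move up to $r$ users from $j$ to another non-serving basestation and allocate user $n$ to $j$, so $A\ge V+w/R$. In both cases $w\le R(A-V)+A$.

Apart from user $n$, inequality (3) omits $g\le2$ users. Hence
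$$\mu\le RV+2w^*+w\le(R+3)A.$$

(b) Allocate round-robin to all $m$ basestations. Let $K=\lceil k\rceil$ and $x=(K+1-r)^+\le r$. In step $n-1$, move $x$ users (all of them, if there are fewer) from $j^*$ to another basestation. At most $r-1$ remain at $j^*$, so $A\ge w^*$. No basestation has more than $K+x$ users, so $A\ge w/\max\{1,2x\}$. The claim follows from $\mu\le mw^*+w$ and $x\le(k-r)^++2$. ∎

**Proposition 4.** If $k\to\infty$, $m/k\to\infty$ and $\sqrt k\le r\le3k/4$, then $\eta_{\rm det}\le k-r+o(k)$.

*Proof.* Apply Lemma 2 with $h=\lceil m/\sqrt k\rceil$, $q=m-4h$ and $t=n-h$. Here $D=k+o(k)$, $g=O(\sqrt k)=o(h)$ and $hg=O(m)\le t$. At least $3h$ basestations are unused after step $t$.

Call the users after $t-g+1$ *late*. There are fewer than $h+g$ of them, and none has been served. Each user arriving after step $t$ is first placed at an unused basestation.

Put $r'=\lfloor hr/(h+g)\rfloor$ and $R=D-r'+2=k-r+o(k)$. Of the $hr$ remaining moves, give the $s$-th last block of $r'$ moves to the $s$-th last late user. Since $r'\le r$, each late user has arrived when its block begins.

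Count unserved users as having weight zero, and let $a_j$ be the resulting average at $j$, with $a_j=0$ if $j$ is empty. In the block of user $i$, choose $j$ maximizing $w_{ij}-a_j$, which is nonnegative. Move the lightest users other than $i$ from $j$ to one unused basestation, where they count as unserved, until at most $R-1$ remain. Then serve $i$ at $j$.

A block takes at most $D-(R-1)+1=r'$ moves, and no basestation ever has more than $D$ users after a block. At most $2h+g<3h$ unused basestations are consumed in all.

No $a_j$ decreases from one block to the next, and the chosen one grows by at least $(w_{ij}-a_j)/R$. The sum $\sum_ja_j$ starts at $V$ and ends at some $A\le TS$. Summing over a maximum weight matching of the late users gives $\mu(\text{late})\le R(A-V)+A$. Since $m/h+g+2=O(\sqrt k)\le R$, adding (3) yields $\mu\le(R+1)A$. ∎

When $r$ is well above $k$, a whole group can be moved in one step. We spend the rest of the budget on following the optimal matching, using the next lemma. Its proof is in the Appendix.

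**Lemma 5.** Let $C_1,\dots,C_n$ be sets of $h$ basestations, where $C_t$ is known in step $t$ and $|C_t\setminus C_{t-1}|\le1$. Let $\nu_t$ be the maximum weight of a matching between the first $t$ users and $C_t$. For every integer $\ell\ge1$, a deterministic algorithm can change the partners of at most $\ell+6$ users per step and end with a matching into $C_n$ of weight at least $\nu_n-24\mu_h/\ell$. Intermediate assignments need not be matchings.

**Proposition 6.** For every integer $\ell$ with $24\le\ell<r-6$,
$$\frac1{\eta_{\rm det}}\ge\Big(1-\frac{24}\ell\Big)\Big(1-\frac k{r-\ell-6}-\frac1m\Big).$$

*Proof.* Use $q=\lceil n/(r-\ell-6)\rceil$ groups, so that $D\le r-\ell-6$. We may assume that the second factor is positive, so $h=m-q\ge1$. Represent each group by a dummy user of weight zero to every basestation. Maintain a heaviest matching $N_t$ of the dummies and the first $t$ users, subject to covering all dummies.

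We can choose $N_t$ so that at most one dummy changes its basestation. Take any optimum $N$ for step $t$, and let $Q$ be the path of $N_{t-1}\triangle N$ starting at user $t$ (possibly empty). The matching $N\triangle Q$ is feasible for step $t-1$, so $N_{t-1}\triangle Q$ is optimal for step $t$. If $Q$ contains two dummies, exchanging their partners in $N$ shortens $Q$. A shortest $Q$ therefore contains at most one.

Let the homes be the partners of the dummies, and let $C_t$ consist of the other basestations. Then $\nu_n=\mu_h$. Run Lemma 5, keeping each user without a partner at its home. This uses at most $D+\ell+6\le r$ moves per step. At the end every matched user is alone, so $TS\ge(1-24/\ell)(1-q/m)\mu$. ∎

#### 2) Lower bound on the competitive ratio

An algorithm needs balanced loads in case the last user is very strong. It needs unbalanced loads in case that user is worthless. The first requirement is the one used in [1] for $m=2$. Combining the two produces the quadratic that defines $\Phi$.

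**Proposition 7.** If a deterministic algorithm has competitive ratio $1+\epsilon$, then
$$\epsilon\ge\Big\lceil\frac{n-1}m\Big\rceil-r, \tag{4}$$
$$\epsilon^2+\Big(r-k+1+\frac{r+2}m\Big)\epsilon\ \ge\ k-1-\frac{2r+1}m. \tag{5}$$

*Proof.* Among the first $n-1$ users, set $w_{ii}=1$ for $i\le m$ and all other weights to zero. Let $d\ge\lceil(n-1)/m\rceil$ be the largest number of users at a basestation after step $n-1$.

First give user $n$ weight $\beta$ to that basestation only. Then $TS^*\ge\beta$, while $TS\le m+\beta/\max\{1,d+1-r\}$. Letting $\beta\to\infty$ gives $d\le r+\epsilon$, and (4) follows.

Next give user $n$ weight zero everywhere. Then $TS^*\ge m-1$. Let $e_j\le d$ be the number of users at $j$ after step $n-1$ that are not moved in step $n$, so that $\sum_je_j\ge n-1-r$. Only one user has positive weight to $j$. The contribution of $j$ is therefore at most
$$\frac1{\max\{1,e_j\}}\le1-\frac{e_j-1}d,$$
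where the inequality is trivial for $e_j=0$ and follows from convexity on $[1,d]$. With $n'=n-1-r-m$, we obtain
$$\frac{m-1}{1+\epsilon}\le m-\frac{n'}{r+\epsilon}.$$
For $n'\ge0$ this uses $d\le r+\epsilon$, and for $n'<0$ it is trivial. Rearranging gives $(1+m\epsilon)(r+\epsilon)\ge(1+\epsilon)n'$, which is (5). ∎

**Theorem 8.**

(a) If $k\to\infty$ and $m/(1+\Phi)\to\infty$, then $\eta_{\rm det}=(1+o(1))(1+\Phi)$.

(b) For all $k\ge4$ and $1\le r\le n/8$, $\eta_{\rm det}=1+\Theta\big((k-r)^++\min\{m,\Phi\}\big)$.

*Proof.* (a) By passing to subsequences, it suffices to treat the cases below.

For the lower bound, if $r/k\to\infty$ then $\Phi\to0$ and there is nothing to prove. So let $r=O(k)$, and assume $\epsilon\le\Phi$. Then $r\epsilon/m=o(k)$ and $2\epsilon\le(\epsilon^2+k)/\sqrt k$. Hence (5) gives
$$(1+\gamma)\epsilon^2+(r-k)\epsilon\ge\frac k{1+\gamma}$$
for some $\gamma=o(1)$. Thus $x=(1+\gamma)\epsilon$ satisfies $x^2+(r-k)x\ge k$, and so $x\ge\Phi$.

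For the upper bound there are three cases.

- If $\Phi$ is bounded, use Proposition 6 with $\ell=\lfloor\sqrt r\rfloor$. By (1), $k/(r-\ell-6)=\Phi/(1+\Phi)+o(1)$.
- If $\Phi\to\infty$ and $r\ge3k/4$, use Proposition 3(a), where $m/h=(1+o(1))(1+\Phi)$.
- If $r<3k/4$, then $\Phi=k-r+O(\sqrt k)$ and $\Phi\ge k/4$, so $m/k\to\infty$. Use Proposition 1 for $r<\sqrt k$ and Proposition 4 otherwise.

(b) The right side of (5) is at least $3k/8$, and the coefficient of $\epsilon$ is at most $2(r-k)^++2+k/m$. Therefore
$$\epsilon=\Omega\big(\min\{\sqrt k,\ k/(r-k)^+,\ m\}\big).$$
For $r\le k$ this is $\Omega(1)$, and (4) gives $\epsilon\ge k-r-1/2$. By (2), the lower bound follows.

For the upper bound, first let $r\ge200k$. Since $1/m\le k/r$, Proposition 6 with $\ell=\lfloor r/2\rfloor$ gives the ratio $1+O(k/r)=1+O(\Phi)$.

If $r<200k$, then $\Phi=\Omega(1)$, so additive constants are harmless. Proposition 1 covers $k<8$ and $r<3k/4$. In the remaining range we use Proposition 3. If $h\ge1$, then $m/h\le\min\{m,3(1+\Psi)\}$ and part (a) applies. Otherwise $m<2(1+\Psi)$ and part (b) applies. ∎

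*Discussion:* For $r=1$, Proposition 1 and (4) give $\lceil(n-1)/m\rceil\le\eta_{\rm det}\le\lceil n/m\rceil+1$. So the lower bound of about $n/2$ in [1] is specific to two basestations. At $r=k$, each arrival pays for emptying a basestation of average load. Even so, the ratio is asymptotically $\sqrt k$ when $k$ and $m/\sqrt k$ grow.

### B. Case II: Randomized algorithms

#### 1) Upper bound on the competitive ratio

As in the HideAndSeek algorithm of [1], choose one basestation uniformly at random to hold all unserved users. Let $C$ be the set of the other basestations, and let $\nu$ be the maximum weight of a matching into $C$. Then $E[\nu]\ge(1-1/m)\mu$.

With one move per step, serve each new user $i$ at the $j\in C$ maximizing $w_{ij}-v_j$ if this gain is positive, and send the displaced user to the hidden basestation. The final served weight $V$ is the sum of the gains, so $V\ge\nu-V$. Hence
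$$\eta_{\rm rand}\le\frac{2m}{m-1}\le4. \tag{6}$$
For $r\ge7$, Lemma 5 with $C_t=C$ gives $1/\eta_{\rm rand}\ge1-1/m-24/(r-6)$. Together with (6), this shows that $\eta_{\rm rand}=1+O(1/m+1/r)$ for every $r\ge1$.

#### 2) Lower bound on the competitive ratio

We use two random inputs, each with a constant value of $TS^*$. The *loss* of a deterministic algorithm on such an input is $1-E[TS]/TS^*$. If every deterministic algorithm has loss at least $\delta$, then by averaging every randomized algorithm has ratio at least $1+\delta$. From now on, the last $s$ users are called *late* and the others *early*.

The first input hides the one basestation that can be given up at no cost. Choose a basestation $J$ uniformly. For each $j\ne J$, create a *unit user* with weight 1 to $j$ and 0 elsewhere. The remaining users have all weights zero. Then $TS^*=m-1$.

**Lemma 9.** Let $k\ge4$ and $1\le s\le n/(8r)$. Let the order be uniformly random, possibly conditioned on the last user being a unit user. If $U$ is the number of late unit users and $z=3n/16$, the loss is at least
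$$\frac1{m-1}\cdot\frac z{z+1}\Big(1-E\Big[\frac1{U+1}\Big]\Big).$$

*Proof.* Let $j^*$ hold the most zero users after step $n-s$. Given the history, $J$ is uniform over the $U+1$ basestations for which no unit user has appeared. Hence $\Pr(J=j^*)\le E[1/(U+1)]$.

At least $n-m-s\ge5n/8$ zero users are present. If $J\ne j^*$, at least half of them are outside $J$. At least $5n/16-rs\ge z$ of them are then still outside $J$ at the end.

Basestation $J$ contributes nothing, and a basestation $j\ne J$ with $z_j$ zero users contributes at most $1/(1+z_j)$. Thus $TS^*-TS\ge\sum_{j\ne J}z_j/(1+z_j)\ge z/(z+1)$ whenever $J\ne j^*$. ∎

The second input hides the direction of long alternating paths, an idea familiar from lower bounds for matching [3], [5]. Let $2\le L\le m-1$ and $b=\lfloor(m-1)/L\rfloor$, so that $bL\ge m/2$. Choose $b$ disjoint sequences of $L$ basestations uniformly at random.

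For each sequence $j_1,\dots,j_L$, create a *chain* of users $u_1,\dots,u_L$. User $u_a$ has weight 1 to $j_a$ and, if $a>1$, to $j_{a-1}$. All other weights, including those of the remaining $n-bL$ users, are zero. Some basestation is in no sequence, so $TS^*=bL$. Call an early user $u_a$ *cut off* if some $u_{a'}$ with $a'<a$ in its chain is late.

**Lemma 10.** Suppose the set of late users is chosen independently of the sequences, and the early users arrive in uniformly random order. If $Y$ is the number of cut-off users, the loss is at least $(E[Y]/2-rs)/(bL^2)$.

*Proof.* Call $u_a$ misplaced if it is not at $j_a$. For all of $j_1,\dots,j_L$ to contribute positively, $u_L$ must be at $j_L$, then $u_{L-1}$ must be at $j_{L-1}$, and so on. A sequence whose chain has a misplaced user therefore contributes at most $L-1$.

Condition on the late set. The cut-off users split into maximal runs $u_{a+1},\dots,u_c$ of early users, with $u_a$ late. For one such run, reverse the list $j_a,\dots,j_c$ and reverse the arrival times of $u_{a+1},\dots,u_c$.

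This map is a probability-preserving involution. No other early user has positive weight to these basestations, so the first $n-s$ rows seen by the algorithm do not change. For each row of the run, however, the correct basestation becomes the other of its two choices. Hence, in expectation, at least half of the run is misplaced after step $n-s$.

Only $rs$ moves remain. The expected number of chains with a misplaced user at the end is thus at least $(E[Y]/2-rs)/L$. Dividing by $bL$ gives the claim. ∎

**Theorem 11.** For $1\le r\le n/2100$, $\eta_{\rm rand}=1+\Theta(1/m+1/r)$.

*Proof.* The upper bound was shown above.

If $m\ge4r+3$, apply Lemma 10 with $L=4r+2$, taking the first user of each chain to be late. Then $s=b$ and $Y=b(L-1)$, so the loss is at least $1/(4L)=\Omega(1/m+1/r)$.

Otherwise $m\le6r$, and so $k\ge4$. Apply Lemma 9 with $s=1$ and a unit user last. The loss is at least $1/(4m)=\Omega(1/m+1/r)$. ∎

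## IV. Bounds on Average Case Competitive Ratio

### A. Upper bound on the competitive ratio

In random order, the last few users carry little of the optimum in expectation. We can therefore spend their moves on the earlier users.

Hide a random basestation as before, and send all users there. Let $s=\lfloor m/r\rfloor$. In step $n-s$, compute a maximum weight matching of the users seen so far into $C$, and install it using the $(s+1)r>m$ available moves. Each user is early with probability $1-s/n$, so
$$\frac1{\eta_{\rm avg}}\ge\Big(1-\frac1m\Big)\Big(1-\frac m{rn}\Big). \tag{7}$$

For $r\ge m$, take $s=\lfloor n/r\rfloor$ instead. In step $n-s$, compute an optimal time-sharing allocation of the early users, and install it using the $(s+1)r>n$ available moves.

This allocation has expected utility at least $(1-s/n)TS^*$. To see this, restrict an offline optimum to the early users. Each nonempty basestation stays nonempty with probability at least $1-s/n$. Conditioned on that event, its expected average is unchanged, by symmetry.

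If the installed allocation has $d_j$ users at $j$, send each late user to $j$ with probability $d_j/(n-s)$. The expected final number of users at $j$ is $d_jn/(n-s)$. By Jensen's inequality, $j$ keeps in expectation at least a fraction $1-s/n$ of its contribution. Thus
$$\frac1{\eta_{\rm avg}}\ge\Big(1-\frac1r\Big)^2. \tag{8}$$

### B. Lower bound on the competitive ratio

The two inputs of Section III-B show that the losses of these simple algorithms are optimal up to a constant factor.

**Theorem 12.** For $1\le r\le n/2100$,
$$\eta_{\rm avg}=1+\Theta\Big(\frac1{m+r}+\frac m{rn}\Big).$$
Moreover, for $r=1$ and $n\ge m^3$, $\eta_{\rm avg}=1+1/m+O(1/m^2)$.

*Proof.* The upper bounds follow from (6), (7) and (8). For the lower bounds, note that $m/(rn)=1/(kr)$.

Suppose first that $kr\le m/130$, so that $1/(kr)$ is the larger term. Apply Lemma 10 with $s=\lfloor m/(16r)\rfloor\ge m/(32r)$ and $L=\lceil4n/s\rceil\le129kr\le m-1$.

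User $u_a$ fails to be cut off only if it is late or $u_1,\dots,u_a$ are all early. This has probability at most $s/n+(1-s/n)^a$. Summing over $a$ gives
$$E[Y]\ge b\Big(L-\frac{Ls}n-\frac ns\Big)\ge\frac{bL}2.$$
Since $rs\le m/16\le bL/8$, the loss is at least $1/(8L)=\Omega(1/(kr))$.

Suppose next that $kr>m/130$. Then $1/(kr)\le\min\{130/m,1/r\}=O(1/(m+r))$. Also, $r\le km/2100$ forces $k>4$. Apply Lemma 9 with $s=\lfloor n/(8r)\rfloor\ge n/(16r)$. We have
$$1-E\Big[\frac1{U+1}\Big]\ge\frac{\Pr(U\ge1)}2\ge\frac{1-(1-s/n)^{m-1}}2=\Omega\big(\min\{1,m/r\}\big).$$
The loss is therefore $\Omega(1/(m+r))$.

Finally, let $r=1$ and $n\ge m^3$. Lemma 9 applies with $s=\lfloor n/8\rfloor$, and Vandermonde's identity gives
$$E\Big[\frac1{U+1}\Big]=\frac1{m\binom ns}\sum_{u\ge0}\binom m{u+1}\binom{n-m+1}{s-u}\le\frac{n+1}{m(s+1)}\le\frac9m.$$
The loss is at least $1/m-O(1/m^2)$. ∎

*Discussion:* Hiding a random basestation costs the algorithms of [1] a factor $m/(m-1)$. For $n\ge m^3$, this cost is unavoidable up to $O(1/m^2)$, even with one reassignment per arrival. Also, since $1/m+m/n\ge2/\sqrt n$, no number of basestations brings the ratio for $r=1$ and large $n$ below $1+\Omega(1/\sqrt n)$.

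## V. Conclusions

In the stated parameter ranges, we determined up to constant factors how far the optimal competitive ratio exceeds 1 when $r$ reassignments are allowed per arrival. For deterministic algorithms we also found the leading constant of the ratio, and a threshold at $r=n/m$. Randomization removes this threshold.

Our lower bounds hold even when $n$ is known, but most of our algorithms need that knowledge. Whether the same ratios can be maintained after every arrival remains open, as do the leading constants in Theorem 11 and in the general case of Theorem 12.

## Appendix: Proof of Lemma 5

The algorithm works in phases whose lengths halve as step $n$ approaches. Spreading a change of matching over several steps is also the approach of [6].

For $1\le a\le h$, let $\theta(a)$ be the largest number such that the whole input has a matching of $a$ edges, all of weight at least $\theta(a)$. Put $\theta(a)=0$ for $a>h$. The function $\theta$ is nonincreasing.

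Build a matching greedily, heaviest edge first. Its first $a-1$ edges meet at most $2a-2$ edges of any other matching, so its $a$-th edge has weight at least $\theta(2a-1)$. Consequently
$$\sum_a\theta(a)\le2\mu_h. \tag{9}$$

Let $t_p=n+2-2^{p+1}$. For each $p\ge0$ with $t_p\ge1$, phase $p$ consists of the $2^p$ steps starting at $t_p$. The phases occur in decreasing order of $p$, and phase 0 is step $n$.

Consider phase $p$, and write $t=t_p$ and $t'=t_{p+1}$. The previous phase has left a matching $P$ between the first $t'$ users and $C_{t'}$. For the first phase, take $t'=0$, $P=\emptyset$, $\nu_0=0$ and $C_0=C_t$.

Let $M$ be a matching attaining $\nu_t$. Call its $\ell2^p-1$ heaviest edges *heavy* (all its edges, if it has fewer), and call the others *light*. Every light edge has weight at most $\theta(\ell2^p)$.

Call the users $t'+1,\dots,t$ and the basestations in $C_{t'}\triangle C_t$ *special*. There are at most $6\cdot2^p$ special vertices. Each is uncovered by $P$ or by $M$, so in $P\triangle M$ it is isolated or is the end of a path. From each special end, walk along its path and mark the first light edge of $M$, if there is one. Deleting the marked edges from $M$ leaves a matching $M'$ with
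$$w(M')\ge\nu_t-6\cdot2^p\,\theta(\ell2^p).$$

Let $Q$ be the union of the components of $P\triangle M'$ that contain a special vertex, and let $Q'$ be the union of the others. The phase installs $P'=P\triangle Q$. Every edge of $P$ at a basestation of $C_{t'}\setminus C_t$ lies in $Q$, so $P'$ is a matching into $C_t$.

All edges of $M'$ in $Q$ are heavy. Each path of $Q$ contains at most one user that loses its partner without receiving a new one, since such a user is a non-special end. Hence at most $(\ell+6)2^p$ users change partners, and the changes fit into the phase.

The matching $P\triangle Q'$ uses only the first $t'$ users and $C_{t'}$, so its weight is at most $\nu_{t'}$. Also, $w(P')+w(P\triangle Q')=w(P)+w(M')$. It follows that
$$\nu_t-w(P')\le\nu_{t'}-w(P)+6\cdot2^p\,\theta(\ell2^p).$$

By monotonicity, $\ell2^{p-1}\theta(\ell2^p)\le\sum_{\ell2^{p-1}<a\le\ell2^p}\theta(a)$. Summing over the phases and using (9), the final matching falls short of $\nu_n$ by at most $(12/\ell)\sum_a\theta(a)\le24\mu_h/\ell$. ∎
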